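# On Global Convergence of Limit Models of the Factorized Distribution Algorithm With Tournament Selection on Junction Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the limit (infinite population) model of the factorized distribution algorithm (FDA) with tournament selection on a finite search space. For an injective additively decomposable function on a binary chain, Zhang proved that the global optimum gives the only asymptotically stable fixed point, and left the global behavior open. We prove that the model converges, from every initial distribution, to the best points in the support of that distribution. This holds for every junction tree factorization that covers the terms of the objective function, for every tournament size $k\ge2$, and with ties allowed. The order of convergence is exactly $k$. If the optimum is unique and has positive initial probability, FDA with a large finite population follows the limit model for all time with high probability. We also determine exactly which Bayesian networks have Zhang's stability property for a given interaction structure. An example shows that, for general networks, this property does not imply convergence from every positive initial distribution.**

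***Index Terms*—Bayesian network, estimation of distribution algorithms (EDAs), factorized distribution algorithm (FDA), global convergence, stability, tournament selection.**

## I. Introduction

An estimation of distribution algorithm (EDA) repeatedly samples a population from a probability model, selects good points, and fits a new model to them. The factorized distribution algorithm (FDA) [2] is designed for additively decomposable functions (ADFs), and its model is a product of conditional distributions chosen to match the terms of the function. As the population grows, the algorithm approaches a deterministic iteration, its limit model.

What is known about the convergence of this iteration depends on the selection scheme.

- *Selection based on function values:* Under the running intersection property, Boltzmann selection produces a distribution that the model represents exactly, and convergence follows [2], [3]. Zhang and Mühlenbein [4] proved global convergence of FDA under proportional selection.
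- *Selection based on ranks:* Convergence under tournament selection is known when the selected distribution is reproduced exactly [4], which a factorized model generally cannot do. Zhang [5] gave a global convergence theorem for truncation selection on a class of ADFs. For FDA with two-tournament selection, Zhang [1, Th. 11] proved a local result. If $f(x)=\sum_i f_i(x_i,x_{i+1})$ is injective on $\{0,1\}^n$ and the model is the corresponding Markov chain, then the point mass at the optimum is the only asymptotically stable fixed point.

The last result is our starting point. It leaves open whether a trajectory can cycle, or be drawn to an unstable fixed point. Global behavior from an arbitrary initial distribution, and the basin of the optimum, form the first open problem in [1]. We know of no later solution.

There are related results for other algorithms. Univariate EDAs are analyzed in [6] and [7]. Reward-weighted regression in Markov decision processes converges to an optimal policy [8], and more generally to the best policy supported by the initial one [9]. Its weights are expected rewards, whereas tournament weights are ranks in the current distribution. Two points with different function values therefore receive almost equal weights whenever little probability lies between them. Kimura and Akimoto [10] treat truncation weights for Gaussian models on convex quadratic functions, under a condition on the covariance matrices. They use the monotonicity of the mean objective value and then exclude a nonoptimal limit by contradiction. Our proof shares that outline, but the contradiction has a different source.

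Our goal is to replace the local theorem of [1] by a global one and to find the range of models for which each is true. The main result is Theorem 5. Its proof compares two rates. If the model stalled at a nonoptimal value, the probability of all better points would decay doubly exponentially in the generation number $t$. However, the probability of the best points is always at least $\exp(-O(t^{n-1}))$.

The same argument allows certain changes of structure between generations, and it leads to a theorem for finite populations. We then characterize the Bayesian networks for which the stability theorem holds, and show that superfluous edges can preserve it while destroying global convergence.

## II. Preliminaries

Let $\Omega=\Omega_1\times\cdots\times\Omega_n$, where $n\ge2$ and each $\Omega_i$ is a finite set containing $0$ and $1$. We maximize $f:\Omega\to\mathbb R$. For a probability density function (pdf) $p$ on $\Omega$, we write $p(A)$ for the probability of an event and $E_p$ for expectation. We call $p$ *positive* if its support is $\Omega$. The point mass at $y$ is $\delta_y$, and

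$$d(p,q)=\sum_{x\in\Omega}|p(x)-q(x)|.$$

In particular, $d(p,\delta_y)=2(1-p(y))$.

A fixed point $\bar p$ of a map is *stable* if, for every $\beta>0$, all trajectories starting close enough to $\bar p$ stay within distance $\beta$ of it. It is *asymptotically stable* if, in addition, all trajectories starting close enough converge to it.

A *network* $G$ assigns to each variable $i$ a parent set $pa(i)\subseteq\{1,\dots,i-1\}$. Let $PF(G)$ be the set of pdfs of the form

$$p(x)=\prod_{i=1}^n T_i(x_i\mid x_{pa(i)}),\tag{1}$$

where each *table* $T_i(\cdot\mid a)$ is a pdf on $\Omega_i$. This set is compact, and its positive members are dense in it.

A network is *perfect* if $j\in pa(l)$ whenever $j<l$ are parents of a common variable. In that case, if $pa(i)$ is nonempty,

$$pa(i)\subseteq\{l\}\cup pa(l)\quad\text{for } l=\max pa(i).\tag{2}$$

Up to the numbering of the variables, perfect networks give exactly the junction tree factorizations, that is, those with the running intersection property [11]. The chain $pa(i)=\{i-1\}$ used in [1] is perfect.

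We call $f$ *$G$-decomposable* if

$$f(x)=\sum_{i=1}^n f_i(x_i,x_{pa(i)}).$$

The *fit* of a pdf $q$ to $G$ is

$$\Pi_Gq(x)=\prod_{i=1}^n q(x_i\mid x_{pa(i)}),$$

where the uniform table is used if the condition has probability zero. Thus $\Pi_Gp=p$ for $p\in PF(G)$. We need the following elementary properties.

*Lemma 1:* Let $q$ and $q'$ be pdfs.

1) $\Pi_Gq(y)\ge q(y)^n\ge1-n(1-q(y))$ for every $y\in\Omega$.
2) If $q$ has the same support as some $p\in PF(G)$, then $\Pi_Gq$ has that support too.
3) If $G$ is perfect, then $\Pi_Gq$ and $q$ have the same marginal on $\{i\}\cup pa(i)$ for every $i$, and $d(\Pi_Gq,\Pi_Gq')\le2n\,d(q,q')$.

*Proof:* See the Appendix. ■

The next lemma is a form of nonserial dynamic programming [12]. It takes the place of [1, Lemma 8].

*Lemma 2:* Let $G$ be perfect and let $f$ be $G$-decomposable. Let $S_0$ be the support of some $p_0\in PF(G)$, and put $f^\circ=\max_{S_0}f$. There are nonempty sets $A_i(a)\subseteq\Omega_i$ and functions $r_i$ such that

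$$S_0=\{x: x_i\in A_i(x_{pa(i)})\text{ for all }i\}\tag{3}$$

and

$$f(x)=f^\circ-\sum_{i=1}^n r_i(x_i,x_{pa(i)}),\qquad \min_{b\in A_i(a)}r_i(b,a)=0\ \text{ for all }i,a.\tag{4}$$

*Proof:* See the Appendix. ■

We call $r_i$ the *regret* at variable $i$. On $S_0$ all regrets are nonnegative, and $f=f^\circ$ exactly when they all vanish.

## III. FDA and Its Limit Model

Given a model $\hat p_t$, FDA with population size $\lambda$ and tournament size $k\ge2$ proceeds as follows.

Step 1) Draw $\lambda$ independent points from $\hat p_t$.

Step 2) Hold $\lambda$ independent tournaments. Each draws $k$ of these points uniformly with replacement and keeps the best, breaking ties uniformly.

Step 3) Let $\hat p_{t+1}$ be the fit to $G$ of the empirical pdf of the winners.

### A. Selection

The best of $k$ independent samples from $p$ has the pdf

$$p^s(x)=w(f(x))\,p(x),\qquad w(v)=\sum_{j=0}^{k-1}p(f\le v)^j\,p(f<v)^{k-1-j}.\tag{5}$$

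For $k=2$ this is [1, eq. (10)]. The map $p\mapsto p^s$ is polynomial and preserves supports. The weight $w$ is nondecreasing, is at most $k$, and is strictly increasing on the values that have positive probability. Moreover, $p^s(f\le v)=p(f\le v)^k$.

Our main argument needs less than this. We say that a selection scheme has *order* $\kappa>1$ if $p^s(x)=w(f(x))p(x)$ for a nonnegative nondecreasing $w$, which may depend on $p$, and

$$p^s(f\le v)\le p(f\le v)^\kappa\quad\text{for all }v.\tag{6}$$

A $k$-tournament has order $k$. By Bernoulli's inequality, truncation selection that keeps a fraction $\tau<1$ has order $1/\tau$. In that case our results overlap with [5].

### B. Limit Model

Letting $\lambda\to\infty$ gives the heuristic function

$$\Phi_G(p)=\Pi_G(p^s),\qquad p\in PF(G),$$

and the limit model $p_{t+1}=\Phi_G(p_t)$. For the binary chain and $k=2$, this is the map $\Phi_2$ of [1].

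Algorithms such as MIMIC [13] and BOA [14] choose a new structure in every generation. We therefore also consider

$$p_{t+1}=\Pi_{G_t}(p_t^s),\tag{7}$$

where $G_t$ may depend on the whole history.

## IV. Convergence and Fixed Points of the Limit Model

### A. Global Convergence

We first show that a model which stalls must discard the better points very quickly.

*Lemma 3:* Suppose that selection has order $\kappa>1$ and that the pdfs $p_t$ satisfy $E_{p_{t+1}}f=E_{p_t^s}f$ for all $t$. Then there are a value $\theta$ of $f$ and constants $C,c>0$ such that

$$p_t(f=\theta)\to1\qquad\text{and}\qquad p_t(f>\theta)\le C\exp(-c\kappa^t).\tag{8}$$

*Proof:* We may assume that $f$ is not constant. Let $v_1<\dots<v_N$ be its values, let $\Delta$ be the smallest gap between them, and put $R=v_N-v_1$. Write $F_j(t)=p_t(f\le v_j)$. Since

$$E_{p_t}f=v_N-\sum_{j<N}(v_{j+1}-v_j)F_j(t),$$

inequality (6) gives

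$$E_{p_{t+1}}f-E_{p_t}f\ge\Delta\sum_{j<N}\big(F_j(t)-F_j(t)^\kappa\big)\ge0.$$

Hence $E_{p_t}f$ increases to a limit $\theta$, and $F_j(t)-F_j(t)^\kappa\to0$ for every $j$. Every limit point of $(p_t)$ is therefore concentrated on a single value of $f$, which must be $\theta$. This proves the first assertion.

For the second, put

$$U_t=E_{p_t}(f-\theta)^+,\qquad D_t=E_{p_t}(\theta-f)^+,\qquad e_t=D_t-U_t=\theta-E_{p_t}f\ge0.$$

By (6), $p_t^s(f>v)\ge p_t(f>v)$ for all $v$, so $E_{p_t^s}(f-\theta)^+\ge U_t$. Again by (6),

$$E_{p_t^s}(\theta-f)^+\le R\,p_t(f<\theta)^\kappa\le KD_t^\kappa,\qquad K=R\Delta^{-\kappa}.$$

Consequently,

$$0\le e_{t+1}=\theta-E_{p_t^s}f\le KD_t^\kappa-U_t.\tag{9}$$

Since $D_t\to0$, (9) shows that $U_t\le D_t/2$ for all large $t$. For these $t$ we have $D_t\le2e_t$ and $U_t\le e_t$, and (9) yields

$$e_{t+1}\le2^\kappa Ke_t^\kappa.$$

Thus $b_t=(2^\kappa K)^{1/(\kappa-1)}e_t$ eventually satisfies $b_{t+1}\le b_t^\kappa$. Because $b_t\to0$, there is a $t_1$ such that $b_t\le\exp(-\kappa^{t-t_1})$ for all $t\ge t_1$. Finally, $p_t(f>\theta)\le U_t/\Delta\le e_t/\Delta$ for large $t$. Enlarging $C$ covers the remaining $t$. ■

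The next lemma shows that the best points cannot be discarded so quickly.

*Lemma 4:* Let $G,f,p_0,S_0,f^\circ$ be as in Lemma 2. In (7), let selection have order $\kappa>1$, and let every $G_t$ be a perfect network that has the same numbering as $G$ and contains all its edges. Put $L=-\log\min_{x\in S_0}p_0(x)$. Then every $p_t$ is supported in $S_0$, and

$$p_t(f=f^\circ)\ge\exp\big(-L(t+2)^{n-1}\big).\tag{10}$$

*Proof:* Selection does not enlarge supports. By 3) of Lemma 1, $p_{t+1}$ and $p_t^s$ give the same probability to the event $x_i\in A_i(x_{pa(i)})$. The statement about supports now follows from (3) by induction.

Let $u$ denote a value of the prefix $(x_1,\dots,x_{i-1})$, which is empty for $i=1$. Define

$$\pi_i(t)=\min_{u:\,p_t(u)>0}p_t(r_i=0\mid u),\qquad Z_i=\{r_i=r_{i+1}=\dots=r_n=0\}.$$

By the chain rule,

$$p_t(Z_i\mid u)\ge\prod_{j\ge i}\pi_j(t)\quad\text{whenever }p_t(u)>0.\tag{11}$$

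Consider selection first. The prefix $u$ determines $r_1,\dots,r_{i-1}$. By (4), among the points of $S_0$ with prefix $u$, those in $Z_i$ have the largest function value. Let $M$ be the weight of that value. Then $p_t^s(Z_i,u)=Mp_t(Z_i,u)$ and $p_t^s(u)\le Mp_t(u)$. Therefore, whenever $p_t^s(u)>0$,

$$p_t^s(r_i=0\mid u)\ge p_t^s(Z_i\mid u)\ge p_t(Z_i\mid u)\ge\prod_{j\ge i}\pi_j(t).\tag{12}$$

Now consider fitting. Let $p_{t+1}(u)>0$, and let $a$ be the restriction of $u$ to the parents of $i$ in $G_t$. By Lemma 1, $p_t^s(a)=p_{t+1}(a)>0$. Since $G_t$ contains $G$, the regret $r_i$ is determined by $x_i$ and $a$. Hence

$$p_{t+1}(r_i=0\mid u)=p_t^s(r_i=0\mid a).$$

The right side is an average of the numbers $p_t^s(r_i=0\mid u')$ over prefixes $u'$ that agree with $a$. Each of them satisfies (12), so

$$\pi_i(t+1)\ge\prod_{j\ge i}\pi_j(t).\tag{13}$$

Every prefix of a point of $S_0$ can be completed to a point of $S_0\cap Z_i$, so $\pi_i(0)\ge e^{-L}$. Using (13) and $\sum_{m=0}^{h}(t+1)^m\le(t+2)^h$, we obtain by induction on $t$

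$$-\log\pi_i(t)\le L(t+1)^{n-i}.$$

Substituting this in (11) with $i=1$ gives (10). ■

We can now prove the main result.

*Theorem 5:* Let $G$ be perfect, let $f$ be $G$-decomposable, and let selection have order $\kappa>1$. Take any $p_0\in PF(G)$, with support $S_0$, and put $f^\circ=\max_{S_0}f$. In (7), let every $G_t$ be a perfect network that has the same numbering as $G$ and contains all its edges. Write $\varepsilon_t=p_t(f\ne f^\circ)$.

1) $\varepsilon_t\to0$, and $\varepsilon_{t+1}\le n\varepsilon_t^\kappa$ for all $t$.
2) If $G_t=G$ for all $t$, then $p_t$ converges to a pdf concentrated on the maximizers of $f$ in $S_0$.
3) For $k$-tournament selection and $\varepsilon_0>0$, there is a $c>0$ such that

$$\left|\log\varepsilon_t+ck^t\right|\le\frac{\log n}{k-1}\quad\text{for all }t\ge0.$$

*Proof:* Since $f$ is $G_t$-decomposable, 3) of Lemma 1 gives $E_{p_{t+1}}f=E_{p_t^s}f$. Let $\theta$ be given by Lemma 3. All $p_t$ are supported in $S_0$, so $\theta\le f^\circ$. If $\theta<f^\circ$, then (8) and (10) give

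$$\exp\big(-L(t+2)^{n-1}\big)\le C\exp(-c\kappa^t)\quad\text{for all }t,$$

which is false for large $t$. Hence $\theta=f^\circ$ and $\varepsilon_t\to0$.

On $S_0$, the event $f\ne f^\circ$ is the union of the $n$ events $r_i>0$. Each of these has the same probability under $p_{t+1}$ as under $p_t^s$. Therefore

$$\frac1n\,p_t^s(f<f^\circ)\le\varepsilon_{t+1}\le n\,p_t^s(f<f^\circ).\tag{14}$$

Together with (6), this proves 1).

The weight $w(f^\circ)$ is at least the mean weight, which is $1$. So selection removes probability only from points with $f<f^\circ$, and $d(p_t^s,p_t)\le2\varepsilon_t$. If $G_t=G$, Lemma 1 gives

$$d(p_{t+1},p_t)=d(\Pi_Gp_t^s,\Pi_Gp_t)\le4n\varepsilon_t.$$

By 1), the right side is summable. This proves 2).

For tournaments, $p_t^s(f<f^\circ)=\varepsilon_t^k$. By (14), all $\varepsilon_t$ are positive and $|\log\varepsilon_{t+1}-k\log\varepsilon_t|\le\log n$. Dividing by $k^{t+1}$ and summing shows that $k^{-t}\log\varepsilon_t$ has a limit $-c$, and that it differs from this limit by at most $k^{-t}\log n/(k-1)$. Since $\varepsilon_t\to0$, we have $c>0$. This proves 3). ■

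In particular, every positive initial pdf, including the uniform one, leads to the global maximum. The theorem also identifies all basins of attraction in the setting of [1].

*Corollary 6:* Let $G$ be perfect, let $f$ be $G$-decomposable and injective, and use tournament selection. For every $z\in\Omega$ and $p\in PF(G)$, we have $\Phi_G^t(p)\to\delta_z$ if and only if $z$ is the best point in the support of $p$. The basin of the global maximizer $x^*$ is therefore $\{p\in PF(G):p(x^*)>0\}$.

*Proof:* Apply 2) of Theorem 5. ■

*Remark 1:* This contains [1, Th. 9–11]. Every fixed point is the limit of its own trajectory, so it is a point mass. If $z\ne x^*$, then $\delta_z$ is unstable, because the positive pdfs near it converge to $\delta_{x^*}$. The inequality $\varepsilon_{t+1}\le n\varepsilon_t^2$ makes $\delta_{x^*}$ asymptotically stable.

The proof of Lemma 4 uses a common numbering of the networks. Stronger selection makes this unnecessary.

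*Theorem 7:* In (7), let each $G_t$ be perfect under a numbering that may depend on $t$, and let $f$ be $G_t$-decomposable for all $t$. Suppose that selection has order $\kappa>n$ and that $p_0(x^*)>0$ for some global maximizer $x^*$. Then $p_t(f=f(x^*))\to1$.

*Proof:* The point $x^*$ has the largest weight, so $p_t^s(x^*)\ge p_t(x^*)$. By 1) of Lemma 1, $p_t(x^*)\ge p_0(x^*)^{n^t}$. Lemma 3 applies as before. Since $\kappa>n$, this lower bound contradicts (8) unless $\theta=f(x^*)$. ■

For example, the limit model of MIMIC with tournament size $n+1$ maximizes every linear function from a positive initial pdf, whichever chains it selects.

### B. Finite Populations

It is standard that a large population follows the limit model for a fixed number of generations [15]. Global convergence lets us remove the restriction on time.

*Theorem 8:* Let $G$ be perfect, and let $f$ be $G$-decomposable with a unique maximizer $x^*$. Start FDA and its limit model, both with $k$-tournament selection, from the same $p_0\in PF(G)$ with $p_0(x^*)>0$. For every $\eta>0$ there are $C,c>0$, independent of $\lambda$, such that with probability at least $1-Ce^{-c\lambda}$

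$$\sup_{t\ge0}d(\hat p_t,p_t)\le\eta\qquad\text{and}\qquad\hat p_t=\delta_{x^*}\text{ for all large }t.$$

*Proof:* We may assume that $\lambda\ge8n$. Hoeffding's inequality [16] states that the frequency of an event in $\lambda$ independent trials differs from its probability by more than $\zeta$ with probability at most $2e^{-2\lambda\zeta^2}$. Apply it to each point of $\Omega$ in Steps 1 and 2. The maps $p\mapsto p^s$ and $\Pi_G$ are Lipschitz, so for each $\zeta>0$ there are $C_\zeta,c_\zeta>0$ with

$$\Pr\big[d(\hat p_{t+1},\Phi_G(\hat p_t))>\zeta\ \big|\ \hat p_t\big]\le C_\zeta e^{-c_\zeta\lambda}.\tag{15}$$

Put $\beta=\min\{\eta/3,1/(8n)\}$ and $\hat\varepsilon_t=1-\hat p_t(x^*)$. By Theorem 5, there is a $T\ge1$ such that $\varepsilon_t\le\beta/2$ for all $t\ge T$. Since $\Phi_G$ is Lipschitz, (15) shows that $d(\hat p_t,p_t)\le\beta$ for all $t\le T$, except with probability exponentially small in $\lambda$. In that case $\hat\varepsilon_T\le\beta$.

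Suppose that $\hat\varepsilon_t\le\beta$. By Lemma 1, $1-\Phi_G(\hat p_t)(x^*)\le n\beta^2\le\beta/8$. By (15), $\hat\varepsilon_{t+1}\le\beta$ except with probability $C_\beta e^{-c_\beta\lambda}$. Moreover, if $B$ is the fraction of points in Step 1 that differ from $x^*$, then

$$E[\hat\varepsilon_{t+1}\mid\hat p_t]\le nE[B^k\mid\hat p_t]\le n\left(\hat\varepsilon_t^2+\frac{\hat\varepsilon_t}{\lambda}\right)\le\frac{\hat\varepsilon_t}{4}.$$

Fitting preserves univariate marginals, so a nonzero $\hat\varepsilon_{t+1}$ is at least $1/\lambda$.

Hence $\hat\varepsilon_t$ exceeds $\beta$ for some $t\in[T,T+\lambda]$ with conditional probability at most $\lambda C_\beta e^{-c_\beta\lambda}$. By Markov's inequality, the probability that this does not happen and $\hat\varepsilon_{T+\lambda}\ne0$ is at most $\lambda4^{-\lambda}$. Outside these events the algorithm reaches $\delta_{x^*}$ and stays there. For all $t\ge T$ we then have $d(\hat p_t,p_t)\le2\hat\varepsilon_t+2\varepsilon_t\le\eta$. ■

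### C. Stability for General Networks

We now drop the assumption that $G$ is perfect. Throughout this subsection, selection is by $k$-tournaments with a fixed $k\ge2$.

Let $H$ be a collection of subsets of $\{1,\dots,n\}$ that includes all singletons. An *$H$-ADF* is a function $\sum_{J\in H}f_J(x_J)$. Two variables *interact* if they lie in a common member of $H$.

Let $K_i$ be the set of all $j<i$ that are joined to $i$ by a path of interactions whose inner vertices, if any, exceed $i$. The network $G_H$ with parent sets $K_i$ is the elimination graph of [17]. It is perfect, because for $j<l$ in $K_i$ the two paths to $i$ join $j$ to $l$ through vertices larger than $l$. Every $H$-ADF is $G_H$-decomposable, because $J\subseteq\{i\}\cup K_i$ for $J\in H$ and $i=\max J$.

*Theorem 9:* For any network $G$ and any $H$, the following are equivalent.

a) $K_i\subseteq pa(i)$ for all $i$.

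b) For every $H$-ADF, every stable fixed point of $\Phi_G$ is concentrated on global maximizers.

c) For every injective $H$-ADF, the point mass at its maximizer is the unique asymptotically stable fixed point of $\Phi_G$.

*Proof:* For any $f$ with a unique maximizer $x^*$, Lemma 1 gives

$$1-\Phi_G(p)(x^*)\le n(1-p(x^*))^k.\tag{16}$$

So $\delta_{x^*}$ is asymptotically stable, and b) implies c).

*a) implies b).* Apply Lemma 2 to $G_H$ and the uniform pdf. By a), the resulting regret $r_i$ is a function of $x_i$ and its parents in $G$.

Let $\bar p$ be a fixed point that is not concentrated on global maximizers. Let $i$ be the largest index with $\bar p(r_i>0)>0$, and choose a value $a$ of $x_{pa(i)}$ such that

$$\beta=\bar p(a,\ r_i>0)>0.$$

Let $W$ be the compact set of all $p\in PF(G)$ with $p(r_j>0)=0$ for every $j>i$. By 2) of Lemma 1, $\Phi_G$ maps $W$ into itself. If $p\in W$, $p(a)>0$ and $0<p(r_i=0\mid a)<1$, then

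$$p^s(r_i=0\mid a)>p(r_i=0\mid a).\tag{17}$$

To see this, take a prefix $u$ of length $i-1$ that has positive probability and agrees with $a$. Then $p(r_i=0\mid u)=p(r_i=0\mid a)$. Among the points of the support with prefix $u$, those with $r_i=0$ have a strictly larger value than the others, and hence a strictly larger weight. So $p^s(r_i=0\mid u)>p(r_i=0\mid a)$, and averaging over $u$ gives (17).

We may choose the tables of $\bar p$ so that, for $j>i$, all of them are concentrated on values with zero regret. This is automatic for parent values of positive probability, and the other tables do not affect $\bar p$. Choose $b\in\Omega_i$ with zero regret given $a$. For $0<\eta<1$, replace $T_i(\cdot\mid a)$ by $(1-\eta)T_i(\cdot\mid a)+\eta\delta_b$. This gives $p_0\in W$ with $d(p_0,\bar p)\le2\eta$.

Suppose that the trajectory of $p_0$ stays within distance $\beta$ of $\bar p$. Then $p_t(a,\ r_i>0)\ge\beta/2$ for all $t$. The numbers $\alpha_t=p_t(r_i=0\mid a)$ satisfy $\alpha_0\ge\eta$ and $\alpha_{t+1}=p_t^s(r_i=0\mid a)$. By (17), they increase to a limit $\alpha\in[\eta,1-\beta/2]$.

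Any limit point $p$ of the trajectory lies in $W$ and has $p(a)>0$. By continuity, $p^s(r_i=0\mid a)=\alpha=p(r_i=0\mid a)$, contradicting (17). Since $\eta$ is arbitrary, $\bar p$ is not stable.

*c) implies a).* Suppose that $j\in K_i\setminus pa(i)$. Take a path that shows $j\in K_i$, and let $V$ be its vertex set. Impose the following constraints:

- $x_l=0$ for each $l\notin V$;
- $x_l\in\{0,1\}$ for each $l\in V$;
- $x_l=x_m$ for each edge $lm$ of the path.

Only the zero vector $z$ and the indicator vector $y$ of $V$ satisfy them all. Let $f(x)$ be $\mathbf 1[x_i=1]$ minus twice the number of violated constraints. This is an $H$-ADF whose best point is $y$ and whose second best point is $z$. Adding small generic univariate terms makes it injective without changing this.

Neither $i$ nor $j$ has a parent in $V$. So if $p\in PF(G)$ and $\varepsilon=1-p(z)\le1/2$, then

$$p(y)\le p(x_j=1\mid x_{pa(j)}=0)\,p(x_i=1\mid x_{pa(i)}=0)\le4\varepsilon^2.$$

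It follows that $1-p^s(z)\le\varepsilon^k+4k\varepsilon^2$. Lemma 1 then gives

$$1-\Phi_G(p)(z)\le n(4k+1)\varepsilon^2.$$

Thus $\delta_z$ is asymptotically stable, and c) fails. ■

This shows that the running intersection property in Theorem 5 is necessary in the following sense.

*Corollary 10:* A network $G$ is perfect if and only if, for every $G$-decomposable $f$ and every positive $p_0\in PF(G)$, the probability of the global maximizers under $\Phi_G^t(p_0)$ tends to $1$.

*Proof:* One direction is Theorem 5. For the other, let $H$ consist of the singletons and the sets $\{i\}\cup pa(i)$. If $G$ is not perfect, some variable has parents $j<l$ with $j\notin pa(l)$. They interact, so $j\in K_l$ and a) fails. The last part of the proof of Theorem 9 gives a $G$-decomposable function with a nonoptimal asymptotically stable point mass. This point mass attracts the positive pdfs near it. ■

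### D. Stability Without Global Convergence

Condition a) survives the addition of edges to $G$. Learned networks often contain such superfluous edges [18], so it is natural to ask whether a) also ensures global convergence. It does not.

*Theorem 11:* There are a network $G$ and a collection $H$ that satisfy a), an $H$-ADF with a unique maximizer $x^*$, and a positive $p_0\in PF(G)$ such that, under two-tournament selection, $\delta_{x^*}$ is the only stable fixed point of $\Phi_G$ and yet $p_t(x^*)\to0$.

*Proof:* The variables, in order, are $s_1,s_2,m\in\{0,1,2,3\}$ and $y_1,y_2,y_3,z_1,z_2,z_3\in\{0,1\}$. Let

$$f=\frac{\mathbf 1[s_1=3]+\mathbf 1[s_2=3]}{4}+\sum_{j=1}^3\big[g_j(m,y_j)-4y_j(1-z_j)\big],$$

where

$$g_j(m,y)=\begin{cases}3y,&m=0\\6y-1,&m=j\\-6y,&\text{otherwise.}\end{cases}$$

The unique maximizer has $s_1=s_2=3$, $m=0$ and all $y_j=z_j=1$. Its value is $9.5$.

Let $H$ consist of the singletons and the pairs $\{m,y_j\}$ and $\{y_j,z_j\}$. Then $G_H$ has the edges $m\to y_j$ and $y_j\to z_j$. Obtain $G$ by adding edges from $s_1$ and $s_2$ to every $y_j$ and $z_j$. By Theorem 9 and (16), $\delta_{x^*}$ is the only stable fixed point.

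Call $p\in PF(G)$ *symmetric* if it is unchanged when the same permutation of $\{0,1,2\}$ is applied to $s_1$ and $s_2$. The map $\Phi_G$ preserves symmetry and positivity.

Write $s=(s_1,s_2)$ and $N=\{s:s_1\ne s_2,\ s_1,s_2\le2\}$. For $j\in\{1,2,3\}$, call $(j,s)$ *free* if $j\le2$ and $s\in N$, and *blocked* otherwise. Put $\rho_j=p(m=j)$. For positive $p$, let $\xi(p)$ be the largest of the following numbers:

1) $p(s_1=3)$, $p(s_2=3)$, $\rho_1$, $\rho_2$, $\rho_3$;
2) $p(y_j=0\mid m=j,s)$ and $p(y_j=1\mid m=l,s)/\rho_j$, for all $(j,s)$ and $l\notin\{0,j\}$;
3) $p(y_j=1\mid m=0,s)/\rho_j$, for blocked $(j,s)$;
4) $p(y_j=0\mid m=0,s)$ and $p(z_j=0\mid y_j=1,s)$, for free $(j,s)$.

Let $\gamma(p)$ be the largest of the numbers $\gamma_{js}=p(z_j=1\mid y_j=1,s)$ over blocked $(j,s)$.

*Claim:* There are $\xi_*,C>0$ such that every positive symmetric $p\in PF(G)$ with $\xi(p)\le\xi_*$ and $\gamma(p)\le1/12$ satisfies

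$$\xi(\Phi_G(p))\le0.9\,\xi(p),\qquad\gamma(\Phi_G(p))\le(1+C\xi(p))\,\gamma(p).$$

The Claim is proved in the Appendix.

Choose positive symmetric tables with $\gamma(p_0)=1/24$, $\xi(p_0)\le\xi_*$ and $\exp(10C\xi(p_0))\le2$. By induction,

$$\xi(p_t)\le0.9^t\xi(p_0),\qquad\gamma(p_t)\le\frac1{24}\exp\Big(C\sum_{h<t}\xi(p_h)\Big)\le\frac1{12}.$$

Hence $p_t(x^*)\le p_t(s_1=3)\to0$. ■

*Remark 2:* In a blocked pair with $m=0$, setting $y_j=1$ pays only if $z_j=1$. The table of $z_j$ given $y_j=1$ is estimated almost entirely from points with $m=j$. For those points $z_j$ changes the function value but hardly changes the rank, so the table is never corrected. By Theorem 5, the smaller network $G_H$ maximizes the same function from every positive initial pdf in its model.

## V. Conclusion

For junction tree factorizations that cover the objective function, the limit model of FDA with tournament selection converges from every initial pdf to the best points in its support. This settles the FDA part of the first open problem in [1]. For general networks, the stability theorem of [1] holds for all functions with a given interaction structure exactly when the network contains the elimination graph. That condition is not sufficient for global convergence.

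The following questions remain open.

- Theorem 5 gives the exact order of convergence, but no useful bound on the length of the initial phase. For the same reason, Theorem 8 does not give a population size polynomial in $n$.
- The initial pdf in Theorem 11 is symmetric. We do not know whether condition a) implies convergence from almost every initial pdf.
- We do not know whether Theorem 7 holds for two-tournament selection.

## Appendix

*Proof of Lemma 1:*

1) Each factor of $\Pi_Gq(y)$ is at least $q(y)$. The second inequality is Bernoulli's.

2) We show by induction on $i$ that $p$ and $\Pi_Gq$ give positive probability to the same prefixes of length $i$. Let $u$ be such a prefix of length $i-1$, with parent value $a$. Then $p(a)>0$ and $q(a)>0$. Since the supports agree, $q(x_i=b\mid a)>0$ exactly when $p(x_i=b\mid a)>0$. These are the conditional probabilities of $b$ given $u$ under $\Pi_Gq$ and $p$, respectively.

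3) By (2) and induction on $i$, the pdfs $\Pi_Gq$ and $q$ have the same marginal on $pa(i)$. Multiplying by $q(x_i\mid x_{pa(i)})$ gives equality on $\{i\}\cup pa(i)$.

For the inequality, let $h_i$ be the pdf (1) that uses the tables of $\Pi_Gq'$ for variables $1,\dots,i$ and those of $\Pi_Gq$ for the others. Under both $h_{i-1}$ and $h_i$, the marginal on $pa(i)$ is that of $q'$. Hence

$$\begin{aligned}d(h_{i-1},h_i)&=\sum_{a,b}q'(a)\,|q(b\mid a)-q'(b\mid a)|\\&\le\sum_a|q'(a)-q(a)|+\sum_{a,b}|q(a,b)-q'(a,b)|\le2d(q,q').\end{aligned}$$

Summing over $i$ completes the proof. ■

*Proof of Lemma 2:* Write $p_0$ in the form (1), and let $A_i(a)$ be the support of $T_i(\cdot\mid a)$. This gives (3).

Process the variables in the order $i=n,\dots,1$. With the current term $f_i$, define

$$M_i(a)=\max_{b\in A_i(a)}f_i(b,a),\qquad r_i(b,a)=M_i(a)-f_i(b,a).$$

If $pa(i)$ is nonempty, absorb $M_i$ into $f_l$, where $l=\max pa(i)$. This is possible by (2). Otherwise $M_i$ is a constant.

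At the end, $f$ is a constant minus $\sum_ir_i$, and the minimum condition in (4) holds. On $S_0$ all regrets are nonnegative. Choosing $x_1,\dots,x_n$ in turn gives a point of $S_0$ at which they all vanish. So the constant is $f^\circ$. ■

*Proof of the Claim in Theorem 11:* Write $\xi=\xi(p)$. All constants implied by $O(\xi)$ are absolute. The following two statements hold with conditional probability $1-O(\xi)$.

- Given $s$ and $m=0$, we have $y_j=0$ for blocked $(j,s)$ and $y_j=z_j=1$ for free $(j,s)$. Then $f=6$ if $s\in N$, $f=0$ if $s_1=s_2\le2$, and $f\in\{1/4,1/2\}$ otherwise.
- Given $s$ and $m=j\ge1$, we have $y_j=1$ and $y_l=0$ for $l\ne j$. Then $1\le f\le5.5$, whatever the values of $z_1,z_2,z_3$.

Given $(s,m)$, the three pairs $(y_j,z_j)$ are independent. Conditioning on one pair therefore does not affect these statements about the other two.

The variables $s_1,s_2,m$ are independent. By symmetry, $p(f=0)=1/3+O(\xi)$ and $p(f=6)=2/3+O(\xi)$. Up to $O(\xi)$, the weights (5) are thus as follows.

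| $v$ | $v<0$ | $v=0$ | $0<v<6$ | $v=6$ | $v>6$ |
|---|---|---|---|---|---|
| $w(v)$ | $0$ | $1/3$ | $2/3$ | $4/3$ | $2$ |

The map $\Phi_G$ multiplies a table entry $p(A\mid B)$ by $E_p[w(f)\mid A,B]/E_p[w(f)\mid B]$. We compute this factor for the four groups in the definition of $\xi$.

*Group 1.* Given $s_1=3$, or $s_2=3$, or $m=j$, we have $0<f<6$ with probability $1-O(\xi)$. The factor is $2/3+O(\xi)$.

*Group 2.* Each of these events, together with its condition, forces $f\le-1/2$. The denominator is $2/3+O(\xi)$. So the factor is $O(\xi)$, and this remains true after division by the factor of $\rho_j$.

*Group 3.* Setting $y_j=1$ raises $f$ by $3$ with probability $\gamma_{js}$ and lowers it by $1$ otherwise. Up to $O(\xi)$, the factor of the table entry is

$$\begin{cases}2\gamma_{js},&s_1=s_2\le2\\[2pt]\dfrac{2\gamma_{js}+\frac23(1-\gamma_{js})}{4/3}=\dfrac12+\gamma_{js},&s\in N\\[6pt]\gamma_{js},&s_1=3\text{ or }s_2=3.\end{cases}$$

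Each of these is at most $7/12$. After division by the factor of $\rho_j$, the factor is at most $7/8+O(\xi)$.

*Group 4.* For free $(j,s)$ we have $p(m=0\mid y_j=1,s)=1-O(\xi)$. So under either condition, $f=6$ with probability $1-O(\xi)$. The events $y_j=0$ and $z_j=0$ lower this value to $3$ and $2$, respectively. Both factors are $1/2+O(\xi)$.

For small $\xi_*$, all these factors are at most $0.9$. This proves the first inequality of the Claim.

For the second, let $(j,s)$ be blocked. By groups 2 and 3,

$$p(m=j,\ y_j=1\mid s)\ge(1-\xi)\rho_j,\qquad p(m\ne j,\ y_j=1\mid s)\le\xi\rho_j.$$

Hence $p(m=j\mid y_j=1,s)=1-O(\xi)$. Given $(y_j,s)$, the variable $z_j$ is independent of all the others. So, given $y_j=1$, $s$ and either value of $z_j$, we have $1\le f\le5.5$ with probability $1-O(\xi)$. The numerator and the denominator of the factor of $\gamma_{js}$ are then both $2/3+O(\xi)$, and the factor is $1+O(\xi)$. ■
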